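\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}
\allowdisplaybreaks

\def\mR{{\mathbb R}}
\def\mE{{\mathbb E}}
\def\mP{{\mathbb P}}
\def\mQ{{\mathbb Q}}
\def\mS{{\mathbb S}}
\def\cE{{\mathcal E}}
\def\cF{{\mathcal F}}
\def\cK{{\mathcal K}}
\def\cX{{\mathcal X}}
\def\cY{{\mathcal Y}}
\def\eps{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\newcommand{\topic}[1]{\vspace{.1in}\noindent\underline{\textbf{\emph{#1}}:}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{When is partially lifted RDT exact?\\ Large deviations of constrained Wishart spectral edges}
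\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

Stojnic recently observed that the upper bounds of partially lifted \emph{random duality theory} (RDT) reproduce the \emph{large deviations principles} (LDPs) of the Wishart spectral edges. We determine when such agreement occurs. We consider the maximum of $y^TAx$, with $A$ Gaussian, over two subsets of the unit spheres. No convexity, symmetry or product structure is assumed. Each of the two decoupled RDT problems defines a convex function $M$ on $[0,1]$, an integrated mean square error. When the decoupled problems are smooth, we prove that the RDT exponent is the true one \emph{if and only if} $M_x\le M_y^*$, where $*$ is the Legendre transform. Convex cones always pass this test, and we obtain the LDPs of both the maximal and the minimal conic singular value. Binary and sparse vectors always fail it. For delocalized vectors, RDT is exact in the far tail and is not exact at small lifting parameter.

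\vspace*{0.25in} \noindent {\bf Index Terms: Wishart matrix; restricted singular values; LDP; Random duality theory (RDT); bipartite spin glasses}.

\section{Introduction}
\label{sec:intro}

Large deviations of extreme eigenvalues are usually computed from the joint eigenvalue density or from spherical integrals. In many applications, however, the optimizing vector is constrained. It may lie in a descent cone (compressed sensing), be sparse (restricted isometry), or be binary (the Hopfield and Little models). The optimal value is then no longer an eigenvalue, and these methods do not apply.

Gaussian comparison allows any constraint. In \cite{Sto26}, Stojnic combined the inequalities of Slepian and Gordon with the Chernoff bound, a procedure he calls partially lifted RDT. For unconstrained Wishart and Wigner matrices he found numerically that the resulting upper bounds coincide with the known rate functions. The method gives no lower bound. It therefore cannot certify its answer in the constrained problems where it is most needed. We supply such a certificate and show that it is also necessary.

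\subsection{Relevant prior work}
\label{sec:prior}

\topic{Spectral edge LDPs} The Wigner and Wishart rate functions were found in \cite{BDG01,MV09,KP10}. Variance profiles, Kronecker matrices and polynomials are treated in \cite{DGH24,GHR25,GHR26}. Comparison arguments for the typical edges of Kronecker matrices appear in \cite{CY26,StoLeh}. In all of these the vector ranges over the whole sphere.

\topic{Strong random duality} The bounds of \cite{Slep62,Gor85} give the correct typical value of convex--concave problems \cite{StoReg,TOH15}; see \cite{GMH27} for matrix variables. Lifting was applied to nonconvex problems in \cite{StoHop,StoLit,StoRIC}, and to the failure exponent of $\ell_1$ recovery in \cite{StoLDP}. Singular values restricted to convex cones control noise sensitivity and condition numbers \cite{CRPW12,AL14}. They are nonconvex problems, and the sharpness of the comparison bounds for them is discussed in \cite{AL14}. The typical value of nonnegative PCA was obtained in \cite{MR16}.

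\topic{Spin glasses} Local stability of a replica symmetric solution is tested by the de Almeida--Thouless (AT) condition \cite{AT78}. For one-species models with product or spherical spins, global tests follow from the Parisi formula \cite{Gue03,Tal06,Tal07,JT17}. Upper deviations of their ground states are studied in \cite{PR08,LFL24,HS23,CGKLM26}. The interaction $y^TAx$ is bipartite and its covariance is not convex, so that theory does not apply. Mourrat proved a one-sided Hamilton--Jacobi bound for product spins \cite{Mou21}, and the free energy for centered Ising spins was identified in \cite{CIM25}.

\subsection{Our contributions}
\label{sec:contr}

Theorem \ref{thm:main} gives a necessary and sufficient condition for the exactness of partially lifted RDT at the constrained upper edge (Section \ref{sec:gen}). The condition involves only the two decoupled vector problems. To our knowledge, no such test was available for bipartite models, or for sets without product or rotational structure. We then obtain both edge LDPs for all convex cones of proportional statistical dimension (Section \ref{sec:cones}), and settle three nonconvex examples (Section \ref{sec:nonconvex}).

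Several ingredients are borrowed. The sufficiency proof follows the Gronwall scheme of Talagrand \cite{Tal06}. His two-replica bound needs convexity, and we replace it using Subag's observation that averages over many nearly orthogonal replicas concentrate uniformly \cite{Sub24,CPS23}. The necessity proof uses the Hamilton--Jacobi viewpoint of \cite{Mou21} and adaptive interpolation \cite{BM19}. Both use the decay of covariances under Gaussian observation \cite{Eld20}. The form of the test is that of the formula for rank-one matrix estimation \cite{LM19,Mio17}. The lower edge uses Gaussian conditioning \cite{Bol14} with martingale increments, as in \cite{Mon19}.

\section{LDPs for the constrained upper edge}
\label{sec:gen}

Let $m/n\to\alpha\in(0,\infty)$, and let $A\in\mR^{m\times n}$ have independent standard normal entries. Write $\mS^n$ for the unit sphere of $\mR^n$, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The letters $C,\kappa$ denote positive constants independent of $n$. Let $\cX\subseteq\mS^n$ and $\cY\subseteq\mS^m$ be nonempty and compact, with continuous weights $|f_x|,|f_y|\le C\sqrt n$. We study
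\begin{equation}\label{eq:xi}
\xi=\max_{x\in\cX,\,y\in\cY}\big(y^TAx+f_x(x)+f_y(y)\big).
\end{equation}
Under $\mP$, let $A_r$, $h_s$, $g_t$ be independent standard Brownian motions in $\mR^{m\times n}$, $\mR^n$, $\mR^m$, with $A=A_1$. Let $c/\sqrt n\to c_3\in(0,\infty)$, and put $\cE_cZ=c^{-1}\log\mE e^{cZ}$.

Suppose that $|x|^2=\rho_x$ and $|y|^2=\rho_y$ throughout an index set, and that $b$ is a bounded function on it. Slepian's inequality \cite{Slep62,Gor85} gives, for every $c>0$,
\begin{equation}\label{eq:slep}
\cE_c\sup\big(y^TA_\tau x+b\big)+\frac c2\tau\rho_x\rho_y\le\cE_c\sup\big(h_{\tau\rho_y}^Tx+g_{\tau\rho_x}^Ty+b\big).
\end{equation}
Set $\psi_x(h)=\max_{\cX}(h^Tx+f_x(x))$ and $\psi_y(g)=\max_{\cY}(g^Ty+f_y(y))$. The partially lifted RDT bound is
\begin{equation}\label{eq:rdt}
\cE_c\,\xi\le\cE_c\,\psi_x(h_1)+\cE_c\,\psi_y(g_1)-\frac c2 .
\end{equation}
We call it \emph{exact} if the two sides differ by $o(\sqrt n)$.

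\subsection{The exactness criterion}
\label{sec:crit}

In practice $\psi_x$ is evaluated through a Lagrangian relaxation $\phi\ge\psi_x$. This is the role of the parameters $\gamma_1,\gamma_2$ in \cite{Sto26}. We assume that the relaxation is tight and that the decoupled problem has no phase transition of its own.

\begin{definition}\label{def:pot}
Let $\phi\ge\psi_x$ be convex, with $U_s(h)=\cE_c\,\phi(h+h_1-h_s)$ finite for $s\in[0,1]$. Let $\nu$ be the law of $(h_s)_{s\le1}$ with density proportional to $e^{c\phi(h_1)}$. We call $\phi$ a \emph{regular potential} if
\begin{enumerate}
\item $\mE_\nu[\phi(h_1)-\psi_x(h_1)]=o(\sqrt n)$;
\item $|\nabla U_s(h)|\le C(1+|h|/\sqrt n)$ for all $s<1$;
\item for each $s_0<1$, the maps $\nabla U_s$, $s\le s_0$, are $C(s_0)/\sqrt n$-Lipschitz.
\end{enumerate}
It is \emph{smooth} if the last condition also holds for $s_0=1$.
\end{definition}

Given such a potential, define, for $s\in[0,1)$ and $a\in[0,1]$,
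\begin{equation}\label{eq:M}
q(s)=\lim_{n\to\infty}\mE_\nu|\nabla U_s(h_s)|^2,\qquad
M(a)=\int_{1-a}^1(1-q(s))\,ds,\qquad
M^*(a)=\max_{b\in[0,1]}\big(ab-M(b)\big).
\end{equation}
For a smooth potential, $1-q(s)$ is the mean square error of predicting the decoupled maximizer from $h_s$. Subscripts $x,y$ distinguish the two sides. Put $\bar\phi=\mE_{\nu_x}\phi_x(h_1)+\mE_{\nu_y}\phi_y(g_1)$ and
\begin{equation}\label{eq:uzeta}
u=\lim_{n\to\infty}\frac{\bar\phi-c}{\sqrt n},\qquad
\zeta=\frac{c_3^2}{2}\big(1-M_x(1)-M_y(1)\big).
\end{equation}
We assume that these limits exist, as they always do along a subsequence. As (\ref{eq:cher}) below shows, $\zeta$ is the exponent that RDT assigns to the event $\xi\ge u\sqrt n$.

\begin{theorem}\label{thm:main}
Suppose that both decoupled problems have smooth potentials. Then (\ref{eq:rdt}) is exact if and only if
\begin{equation}\label{eq:crit}
M_x(a)\le M_y^*(a)\qquad\text{for all }a\in[0,1].
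\end{equation}
In that case
\begin{equation}\label{eq:ldp}
\lim_{\eps\downarrow0}\limsup_{n\to\infty}\Big|\frac1n\log\mP\big(\xi\ge(u-\eps)\sqrt n\big)+\zeta\Big|=0 .
\end{equation}
If (\ref{eq:crit}) fails, even for potentials that are only regular, then the gap in (\ref{eq:rdt}) is at least $\kappa\sqrt n$ for large $n$, and $\limsup_n\frac1n\log\mP(\xi\ge u\sqrt n)<-\zeta$.
\end{theorem}

\begin{remark}
For smooth potentials, $M_x$ and $M_y$ are convex with slopes in $[0,1]$, so (\ref{eq:crit}) is symmetric in $x$ and $y$. At $a=1$ it says $\zeta\ge0$. As $a\downarrow0$ it gives the AT condition $q_x'(1)q_y'(1)\le1$.
\end{remark}

The proof occupies the rest of this section.

\subsection{Preliminaries}
\label{sec:prelim}

Let $H(\mu|\nu)$ denote relative entropy, and $H(\mu)=H(\mu|\mP)$. We use three standard facts.

\begin{description}
\item[(F1)] For any $\mu$, we have $\mE_\mu Z-H(\mu)/c=\cE_cZ-H(\mu|\mu_Z)/c$, where $\mu_Z$ is the tilt of $\mP$ by $e^{cZ}$.

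\item[(F2)] (See \cite{Leh13}.) If $H(\mu)<\infty$, then under $\mu$ we have $dh=b\,ds+dB$, with $b$ adapted and $B$ Brownian. The log-density is $\int b^TdB+\frac12\int|b|^2$. For any adapted $b'$, the law of $B+\int b'$ has entropy at most $\frac12\mE\int|b'|^2$. For a tilt by $e^{cF(h_1)}$, the drift is $b_s=c\,\mE[\nabla F(h_1)|h_s]$, and given $h_1$ the path is a Brownian bridge.

\item[(F3)] (See \cite{DGW04}.) On $[0,1]$, a diffusion $dh=b_s(h)ds+dB$ with $C$-Lipschitz drift is, pathwise, a Lipschitz function of its starting point. Its transition laws satisfy $W_2^2\le C'H$ and Gaussian concentration, with dimension-free constants.
\end{description}

By (F2), a tilt by an $O(1)$-Lipschitz $F$ has entropy $O(n)$ and moves the paths by $O(\sqrt n)$. Under such a tilt, $\|A_r\|$, $|h_s|$ and $|g_t|$ are therefore at most $C\sqrt n$, up to Gaussian tails.

Put $Q(s)=\int_0^sq$. The drift of $\nu$ is $c\nabla U_s(h_s)$. Definition \ref{def:pot}, (F1) and (F2) give $\mE_\nu|h_s|^2\le Cn$ and
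\begin{equation}\label{eq:basic}
\cE_c\,\psi_x(h_1)=U_0(0)-o(\sqrt n),\qquad
c\,\mE_\nu\big[U_s(h_s)-U_0(0)\big]=\frac{c^2}2Q(s)+o(n).
\end{equation}
We interpolate between the two sides of (\ref{eq:rdt}). Let
\[
\Phi_\tau=\max_{\cX\times\cY}\big(y^TA_\tau x+h_{1-\tau}^Tx+g_{1-\tau}^Ty+f_x(x)+f_y(y)\big),
\]
\[
\Lambda(\tau)=\cE_c\Phi_\tau+\frac{c\tau}2,\qquad
\Delta(\tau)=\frac{\Lambda(0)-\Lambda(\tau)}{\sqrt n}.
\]
By (\ref{eq:slep}), $\Delta$ is nondecreasing. Exactness means $\Delta(1)\to0$. Bounding the linear terms by $|h_{1-\tau}|+|g_{1-\tau}|$ gives
\begin{equation}\label{eq:end}
\Delta(1)\le\Delta(\tau)+C\sqrt{1-\tau}.
\end{equation}
Let $\mQ^\tau$ be the tilt of $\mP$ by $e^{c\Phi_\tau}$. For $\tau<1$, the maximizer $(x,y)$ is almost surely unique, being the gradient of $\Phi_\tau$ in $(h,g)$. Since $\phi\ge\psi$, (\ref{eq:basic}) gives
\begin{equation}\label{eq:dom}
\mQ^0\le e^{o(n)}\,\nu_x\otimes\nu_y .
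\end{equation}

\begin{lemma}\label{lem:conc}
Suppose the potentials are regular and $\Delta(\tau)\to0$. Then
\[
\mE_{\mQ^\tau}|\Phi_\tau-\bar\phi+c\tau|=o(\sqrt n),\qquad
H(\mQ^\tau)=\frac{c^2}2\big(Q_x(1)+Q_y(1)-\tau\big)+o(n).
\]
\end{lemma}

\begin{proof}
Fix $\eps>0$ and take $s$ close to $1$. By (F3), $\psi_x(h_s)/\sqrt n$ concentrates at exponential speed under $\nu_x$. By (\ref{eq:dom}), it does so under $\mQ^0$ as well. Moreover, $|h_1-h_s|\le C\sqrt{(1-s)n}$ holds in mean under $\nu_x$, and with exponentially high probability under $\mQ^0$. The same applies to $g$, so
$\mQ^0(|\Phi_0-\bar\phi|>\eps\sqrt n)\le e^{-\kappa(\eps)n}$.

Since $|\Phi_0-\bar\phi|\le|h_1|+|g_1|+C\sqrt n$, Cauchy--Schwarz gives, for a small fixed $\eta>0$,
\[
\log\mE_{\mQ^0}e^{\pm\eta c(\Phi_0-\bar\phi)}\le\eta c\eps\sqrt n+O(1).
\]
Apply (\ref{eq:slep}) with parameter $(1\pm\eta)c$, and divide by $\mE e^{c\Phi_\tau}=e^{-c^2\tau/2+o(n)}\mE e^{c\Phi_0}$. This gives
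\[
\log\mE_{\mQ^\tau}e^{\pm\eta c(\Phi_\tau-\bar\phi+c\tau)}\le\eta c\eps\sqrt n+o(n).
\]
The first claim follows. The second follows from $H(\mQ^\tau)=c\,\mE_{\mQ^\tau}\Phi_\tau-c\,\cE_c\Phi_\tau$ and (\ref{eq:basic}).
\end{proof}

Since $Q(1)=1-M(1)$, Chernoff's inequality and (\ref{eq:basic}) give, for $\eps\ge0$,
\begin{equation}\label{eq:cher}
\frac1n\log\mP\big(\xi\ge(u-\eps)\sqrt n\big)\le-\zeta+c_3\eps-c_3\Delta(1)+o(1).
\end{equation}
If $\Delta(1)\to0$, Lemma \ref{lem:conc} shows that $\xi/\sqrt n\to u$ under $\mQ^1$, and that $H(\mQ^1)=n\zeta+o(n)$. The entropy inequality
\begin{equation}\label{eq:ent}
\log\mP(E)\ge-\big(H(\mu)+\log2\big)/\mu(E)
\end{equation}
then yields (\ref{eq:ldp}). Two statements remain to be proved. For smooth potentials, (\ref{eq:crit}) implies $\Delta(1)\to0$. For regular potentials, $\Delta(1)\to0$ along some subsequence implies (\ref{eq:crit}).

\subsection{Sufficiency}
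\label{sec:suff}

Assume that the potentials are smooth and that (\ref{eq:crit}) holds. Fix $\tau_0<1$, on which constants may now depend. For $\tau\le\tau_0$ and $0<\eps<1-\tau_0$, let $\cF_\eps$ be generated by $A_\tau$ and the paths of $h,g$ up to time $1-\tau-\eps$. Under $\mQ^\tau$, put
\[
\bar x=\mE[x|\cF_\eps],\qquad \bar y=\mE[y|\cF_\eps],\qquad
\chi(\tau,\eps)=\mE\big(2-|\bar x|^2-|\bar y|^2\big).
\]
We show that $\chi$ bounds the growth of $\Delta$, and that $\Delta$ bounds $\chi$.

\begin{lemma}\label{lem:step}
$\Delta(\tau+\eps)\le\Delta(\tau)+C\eps\chi(\tau,\eps)+o(1)$.
\end{lemma}

\begin{proof}
Let $h',g'$ be the increments of $h,g$ over $[1-\tau-\eps,1-\tau]$. Let $e_x,e_y$ be unit vectors along $\bar x,\bar y$, and let $P_x,P_y$ project onto their orthogonal complements. With $G$ an independent matrix of $N(0,\eps)$ entries, set
\[
A'=e_yh'^T+P_yg'e_x^T+P_yGP_x,\qquad \omega=e_y^Tg'.
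\]
Under $\mP$ and given $\cF_\eps$, the entries of $A'$ and the scalar $\omega$ are independent $N(0,\eps)$ variables. Hence $\Lambda(\tau+\eps)-c\tau/2=\cE_c(\Phi'+\omega)$, where $\Phi'$ is the maximum with data $(A_\tau+A',h_{1-\tau-\eps},g_{1-\tau-\eps})$.

Apply (F1) with $\mu=\mQ^\tau$, and bound $\Phi'$ from below by its objective at the old maximizer $(x,y)$. With $a=e_x^Tx$ and $b=e_y^Ty$, we obtain
\[
\Lambda(\tau)-\Lambda(\tau+\eps)\le\mE_{\mQ^\tau}\big[(1-b)h'^Tx+(1-a)g'^Ty-(1-ab)\omega\big].
\]
By the bridge property, $h'^Tx$ equals $\frac{\eps}{1-\tau}h_{1-\tau}^Tx$ plus a centered Gaussian of variance at most $\eps$. So $h'^Tx\le C\eps\sqrt n$ up to an error bounded in $L^1$, and likewise for $g'^Ty$. The same bound holds for $|\omega|$, because the drift of $g$ has norm at most $c$. Finally, $0\le1-ab\le2-a-b$, and $\mE(2-a-b)=\mE(2-|\bar x|-|\bar y|)\le\chi$.
\end{proof}

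The next two lemmas concern only the decoupled problems. For $x\in\cX$, the function $h\mapsto\phi(h)-h^Tx-f_x(x)$ is nonnegative and has a $C/\sqrt n$-Lipschitz gradient. Therefore
\begin{equation}\label{eq:quad}
h^Tx+f_x(x)\le\phi(h)-\kappa\sqrt n\,|x-\nabla\phi(h)|^2 .
\end{equation}
Together with condition 1 of Definition \ref{def:pot}, this gives $q(1):=\lim\mE_\nu|\nabla\phi(h_1)|^2=1$.

\begin{lemma}\label{lem:margin}
Let $\rho,s\in[0,1]$, $\eta\in[0,\frac12]$ and $c'=(1-\eta)c$. For a large enough constant $L$, put
\[
T_x(p)=\min_{|w|\le L\sqrt n}\big(\cE_{c'}\psi_x(w+h_1-h_s)-w^Tp\big),\qquad
V_x=\cE_c\max_{|p|^2=\rho}\big(h_s^Tp+T_x(p)\big).
\]
Then
\[
\frac{V_x-\cE_c\,\psi_x(h_1)}{\sqrt n}\le-\kappa\Big(\sqrt{1-\rho}-\sqrt{1-q_x(s)}\Big)^2-\frac{\eta c_3}2\int_s^1q_x+C\eta^2+o(1).
\]
\end{lemma}

\begin{proof}
Draw $h_s$ from the tilt defining $V_x$, and let $p$ and $w$ be the optimizers. Then draw $h_1-h_s$ from the tilt defining $T_x(p)$, and let $x$ attain $\psi_x(w+h_1-h_s)$. Let $\mu$ be the law of $(h_s,h_1)$, let $H'$ be the mean conditional relative entropy of the second draw, and put $\hat x=\mE[x|h_s]$.

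Optimality of $w$ gives $w^T(\hat x-p)=-L\sqrt n|\hat x-p|$. (If $s=1$, we randomize among the maximizers to achieve this.) Also, $|h_s|\le(L-1)\sqrt n$ up to Gaussian tails. Using (F1) twice, we get
\[
V_x\le\mE\big[h_1^Tx+f_x(x)\big]-\sqrt n\,\mE|\hat x-p|-\frac{H(\mu)}c-\frac{\eta H'}c+o(1).
\]
Regard $\nu$ as a law of $(h_s,h_1)$, and set
\[
R^2=H(\mu|\nu)/n+\mE|x-\nabla\phi(h_1)|^2+\mE|\hat x-p|.
\]
By (\ref{eq:quad}) and (F1),
\begin{equation}\label{eq:V}
V_x\le U_0(0)-\kappa\sqrt nR^2-\eta H'/c+o(1).
\end{equation}
By (F1), $H'\ge c\,\mE_\mu[\phi(h_1)-U_s(h_s)]$. By (F3), the marginals of $\mu$ and $\nu$ are within $CR\sqrt n$ in $W_2$. Using (\ref{eq:basic}) for $R\le1$, and $H'\ge0$ for $R>1$, we find
\begin{equation}\label{eq:Hp}
H'\ge\frac{c^2}2\int_s^1q_x-CnR-o(n).
\end{equation}

It remains to bound $R$ from below. Write $\sigma(Z)^2=\mE|Z-\mE[Z|h_s]|^2$. Since $\sigma(x)^2=1-\mE|\hat x|^2$, both $\sqrt{1-\rho}$ and $\sigma_\mu(\nabla\phi(h_1))$ are within $CR$ of $\sigma(x)$.

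By (F3), the conditional standard deviation of $\nabla\phi(h_1)$ under $\nu$ is a $C/\sqrt n$-Lipschitz function of $h_s$. It differs from the one under $\mu$ by at most $C/\sqrt n$ times the $W_2$ distance of the conditional laws. Applying the transport inequality to the conditional laws and to the law of $h_s$ gives
\[
|\sigma_\mu(\nabla\phi(h_1))-\sigma_\nu(\nabla\phi(h_1))|\le CR.
\]
Since $\sigma_\nu(\nabla\phi(h_1))^2\to1-q_x(s)$, we have $|\sqrt{1-\rho}-\sqrt{1-q_x(s)}|\le CR+o(1)$. Insert this and (\ref{eq:Hp}) in (\ref{eq:V}), and use $C\eta R\le\kappa R^2/2+C'\eta^2$.
\end{proof}

For $\tau\le\tau_0$ and $\rho_x,\rho_y\in[0,1]$, set
\begin{equation}\label{eq:st}
\begin{gathered}
s=1-\tau(1-\rho_y),\qquad t=1-\tau(1-\rho_x),\qquad
\Gamma=\int_s^1q_x+\int_t^1q_y-\tau(1-\rho_x\rho_y),\\
d_x=\sqrt{1-\rho_x}-\sqrt{1-q_x(s)},\qquad d_y=\sqrt{1-\rho_y}-\sqrt{1-q_y(t)}.
\end{gathered}
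\end{equation}

\begin{lemma}\label{lem:scalar}
$d_x^2+d_y^2+(\Gamma_+)^2\ge\kappa(2-\rho_x-\rho_y)$.
\end{lemma}

\begin{proof}
Let $q_n$ be the expectation in (\ref{eq:M}), and let $J_s=\nabla^2U_s(h_s)$. Under $\nu$, It\^o's formula gives $d\nabla U_s=J_s\,dB$ and $dJ_s=-cJ_s^2\,ds+d(\text{martingale})$. Hence $0\le q_n'=\mE\tr J_s^2\le C$ and $q_n''\ge-2c\,\mE\tr J_s^3\ge-C$. So $q$ is nondecreasing, Lipschitz and semiconvex, and the left derivative $q'(1)$ exists.

If $q_x'(1)$ and $q_y'(1)$ are positive, then $M_x(a)\sim q_x'(1)a^2/2$ and $M_y^*(a)\sim a^2/(2q_y'(1))$ as $a\downarrow0$. Thus (\ref{eq:crit}) implies $q_x'(1)q_y'(1)\le1$. Choose $l_x>q_x'(1)$ and $l_y>q_y'(1)$ with $\tau_0^2l_xl_y<1$. For $(\rho_x,\rho_y)$ near $(1,1)$,
\[
\sqrt{1-\rho_x}\le|d_x|+\sqrt{\tau_0l_x(1-\rho_y)},\qquad
\sqrt{1-\rho_y}\le|d_y|+\sqrt{\tau_0l_y(1-\rho_x)}.
\]
These two inequalities prove the claim there.

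By compactness, it remains to show that $\Gamma>0$ whenever $d_x=d_y=0$ and $(\rho_x,\rho_y)\ne(1,1)$. In that case $\tau>0$ and $\rho_x,\rho_y<1$. With $a=1-s$ and $b=1-t$, we have $M_y'(b)=a/\tau$ and $M_x'(a)=b/\tau>0$. Therefore
\[
\Gamma=\frac{ab}\tau-M_y(b)-M_x(a)=M_y^*(a/\tau)-M_x(a)\ge M_x(a/\tau)-M_x(a)>0.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:chaos}
If $2\eps<1-\tau_0$, then $\chi(\tau,\eps)\le C(\Delta(\tau)+\sqrt\eps)+o(1)$.
\end{lemma}

\begin{proof}
\emph{Step 1: small conditional covariance.} Under $\mQ^\tau$, the pair $(\bar x,\bar y)$ is a bounded martingale as the fields are revealed. Its diffusion matrix is the Hessian of $c^{-1}\log\mE_{\mP}[e^{c\Phi_\tau}|\cF_\eps]$ in the revealed fields. Since $\Phi_\tau$ is convex, this Hessian dominates $c\Cov((x,y)|\cF_\eps)$. Hence
\[
c^2\int\mE\|\Cov((x,y)|\cF_\eps)\|^2\,d\eps\le2 .
\]
As $\chi$ increases with $\eps$, we may replace $\eps$ by a suitable number in $[\eps,2\eps]$. Then, with probability $1-o(1)$, the conditional law of $(x,y)$ belongs to the set $\Pi$ of laws on $\cX\times\cY$ whose covariance has norm at most $n^{-1/4}$.

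\emph{Step 2: uniform concentration.} For $\pi\in\Pi$, let $N_\pi=\Cov_\pi(y,x)$. Its nuclear norm is at most $1$ and its operator norm is at most $n^{-1/4}$. So its Frobenius norm is at most $n^{-1/8}$.

Fix $\delta>0$. Take $\delta$-nets of the two unit balls, of size $e^{O(n)}$, whose squared norms lie in a finite set independent of $n$. For a pair $p=(p_x,p_y)$ of net points, let
\[
Z_p=\sup_\pi\big(\langle A_\tau,N_\pi\rangle+\mE_\pi[f_x+f_y]\big).
\]
Here $\pi\in\Pi$ has means within $\delta$ of $p_x$ and $p_y$, and pairs with no such $\pi$ are discarded. Each $Z_p$ is $n^{-1/8}$-Lipschitz in $A_\tau$. Thus $Z_p\le\mE_{\mP}Z_p+\delta\sqrt n$ for all $p$, outside an event of $\mP$-probability $e^{-\kappa\delta^2n^{5/4}}$. By (\ref{eq:ent}), that event has $\mQ^\tau$-probability $o(1)$.

For a small constant $\kappa_0$, define
\[
Y=\max_p\Big(p_y^TA_\tau p_x+h_{1-\tau}^Tp_x+g_{1-\tau}^Tp_y+\mE_{\mP}Z_p+\kappa_0\sqrt n\big(2-|p_x|^2-|p_y|^2\big)\Big).
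\]
Start from $\cE_c\Phi_\tau=\mE_{\mQ^\tau}\Phi_\tau-H(\mQ^\tau)/c$. Drop the unrevealed field increments, at a cost $C\sqrt{\eps n}$. Condition on $\cF_\eps$, using $\mE_\pi y^TA_\tau x=\bar y^TA_\tau\bar x+\langle A_\tau,N_\pi\rangle$. Round $(\bar x,\bar y)$ to the net and restore the increments. Applying (F1) to $Y$ now gives
\begin{equation}\label{eq:Y}
\cE_c\Phi_\tau+\kappa_0\sqrt n\,\chi\le\cE_cY+C(\sqrt\eps+\delta)\sqrt n+o(\sqrt n).
\end{equation}

\emph{Step 3: inner comparison.} Fix $\rho_x=|p_x|^2$ and $\rho_y=|p_y|^2$, and use the notation (\ref{eq:st}). Let $c'=(1-\eta)c$. By Chebyshev's inequality, every $\pi$ in the definition of $Z_p$ gives mass $1-o(1)$ to the band $|p_x^T(x-p_x)|\le2\delta$. On this band, $x-p_x$ is within $2\sqrt\delta$ of a vector $\tilde x$ of squared norm exactly $1-\rho_x$. The same holds for $y$. So, for any $w_x,w_y$ of norm $O(\sqrt n)$,
\[
Z_p\le\sup_{\rm bands}\Big(\tilde y^TA_\tau\tilde x+w_x^T(x-p_x)+w_y^T(y-p_y)+f_x(x)+f_y(y)\Big)+C\sqrt\delta\big(\|A_\tau\|+\sqrt n\big).
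\]
Bound the mean of the supremum by $\cE_{c'}$, and apply (\ref{eq:slep}). The $x$-side receives a Gaussian field of variance $\tau(1-\rho_y)=1-s$. Replace $\tilde x$ by $x-p_x$, at a cost $C\sqrt{\delta n}$, and drop the band. With $w_x=w+c'(1-s)p_x$, a Gaussian shift turns the $x$-side into
\[
\cE_{c'}\psi_x(w+h_1-h_s)-w^Tp_x-\frac{c'}2(1-s)\rho_x .
\]
Treat the $y$-side in the same way, and optimize over $w$ on both sides. Since $(1-\rho_x)(1-\rho_y)+\rho_x(1-\rho_y)+\rho_y(1-\rho_x)=1-\rho_x\rho_y$, we get
\[
\mE_{\mP}Z_p\le T_x(p_x)+T_y(p_y)-\frac{c'\tau}2(1-\rho_x\rho_y)+C\sqrt{\delta n}.
\]

\emph{Step 4: outer comparison.} Let $Y_\rho$ be the maximum in $Y$ restricted to the given norms. Apply (\ref{eq:slep}), with parameter $c$, to $p_y^TA_\tau p_x$. The total field variances are now $s$ and $t$, so
\[
\cE_cY_\rho+\frac{c\tau}2\le V_x+V_y+\frac{\eta c\tau}2(1-\rho_x\rho_y)+\kappa_0\sqrt n(2-\rho_x-\rho_y)+C\sqrt{\delta n}.
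\]
By Lemma \ref{lem:margin}, the right side is at most
\[
\Lambda(0)+\sqrt n\Big(-\kappa(d_x^2+d_y^2)-\frac{\eta c_3}2\Gamma+C\eta^2+\kappa_0(2-\rho_x-\rho_y)+C\sqrt\delta+o(1)\Big).
\]
Take $\eta$ to be a small multiple of $\Gamma_+$. By Lemma \ref{lem:scalar}, the bracket is at most $C\sqrt\delta+o(1)$ if $\kappa_0$ is small. There are boundedly many pairs of norms, so $\cE_cY\le\max_\rho\cE_cY_\rho+o(1)$. Insert this in (\ref{eq:Y}), and let $n\to\infty$ and then $\delta\to0$.
\end{proof}

Lemmas \ref{lem:step} and \ref{lem:chaos} give
\[
\Delta(\tau+\eps)\le(1+C\eps)\Delta(\tau)+C\eps^{3/2}+o(1).
\]
Iterating from $\Delta(0)=0$, we find $\limsup_n\Delta(\tau_0)\le C\sqrt\eps$. Let $\eps\to0$, and then let $\tau_0\to1$ in (\ref{eq:end}). This proves $\Delta(1)\to0$.

\subsection{Necessity}
\label{sec:nec}

Assume that the potentials are regular and that $\Delta(1)\to0$. We pass to subsequences freely. For $z=(r,s,t)$ in the box $[0,\tau]\times[0,1-\tau]^2$, let $\cF_z$ be generated by the paths of $A,h,g$ up to the times $r,s,t$. Let $\ell_z^\tau$ be the log-density of $\mQ^\tau$ with respect to $\mP$ on $\cF_z$. The next lemma says that, sample by sample, $\ell^\tau$ is asymptotically a supersolution of a Hamilton--Jacobi equation.

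\begin{lemma}\label{lem:hj}
Let $0<\tau<1$, and let $\mu$ be $\mQ^\tau$ conditioned on an event of probability $e^{-o(n)}$. Along a subsequence, the finite-dimensional distributions of $k_n(z)=2\ell_z^\tau/c^2$ under $\mu$ converge to those of a random Lipschitz function $k$. Almost surely, for all $\rho_y\in[0,1]$, $0<d\le\tau$ and $s,t<1-\tau-d$,
\[
\min_{\rho_x\in[0,1]}\big(k(\tau-d,\,s+\rho_yd,\,t+\rho_xd)-\rho_x\rho_yd\big)\le k(\tau,s,t).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: side information.} Let $\omega=\sqrt\lambda(x,y)+W$, with $W$ an independent standard Gaussian vector. Put $\Sigma_z=\Cov_\mu((x,y)|\cF_z,\omega)$. The standard identity $\partial_\lambda\mE\tr\Sigma_z=-\mE\tr\Sigma_z^2$ lets us choose $\lambda\le\sqrt n$ so that $\mE\tr\Sigma_z^2\le2/\sqrt n$ on average over the box.

The information carried by $\omega$ is at most $\lambda$. So the conditional laws $\mu_\omega$ satisfy $\mE H(\mu_\omega|\mQ^\tau)=o(n)$. In particular, the log-density of $\mu_\omega$ on $\cF_z$ equals $\ell_z^\tau+o(n)$ in $L^1$, uniformly in $z$. Let $R_x(z)$, $R_y(z)$, $R_A(z)$ be the squared Euclidean norms of the conditional means of $x$, $y$, $yx^T$ given $(\cF_z,\omega)$.

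\emph{Step 2: derivatives of $k_n$.} Condition on $\omega$ and on the whole paths of $A$ and $g$. Let $b_s$ be the drift of $h$, and let $\hat x_s$ be the conditional mean of $x$ at time $s$. Shift $h$ by $\int(c\hat x_s-b_s)ds$, and evaluate the objective at the old maximizer. By (F1) and (F2),
\[
\cE_c[\Phi_\tau|A,g]\ge\mE\Phi_\tau+\mE\!\int\!\Big(\hat x^T(c\hat x-b)-\frac c2|\hat x|^2\Big)
=\mE\Phi_\tau-\frac1{2c}\mE\!\int\!|b|^2+\frac1{2c}\mE\!\int\!|b-c\hat x|^2 ,
\]
where the expectations on the right are conditional ones under $\mu$. By (F1) again, $\frac12\mE\int|b-c\hat x|^2$ is at most the conditional entropy relative to $\mQ^\tau$. On average this is $o(n)$.

In a smaller filtration, both the drift and the conditional mean of $x$ are replaced by their projections. The estimate therefore persists when $A$ and $g$ are only partly revealed. The stochastic integral in (F2) is $O(\sqrt n)$ in $L^2$. Hence, uniformly in $L^1$,
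\[
k_n(r,s',t)-k_n(r,s,t)=\int_s^{s'}R_x(r,\cdot,t)+o(1).
\]
The same argument gives $R_y$ in the $t$ direction and $R_A$ in the $r$ direction. All three lie in $[0,1]$, and $k_n(0)=0$. So $k_n$ has a subsequential Lipschitz limit $k$. Averages over faces of cubes converge jointly with it, by Riemann sum approximation.

\emph{Step 3: the differential inequality.} We have $|R_A-R_xR_y|\le C(\tr\Sigma_z^2)^{1/2}$. For $z\le z'$ coordinatewise, the martingale property gives $\mE(R_x(z)-R_x(z'))_+\le2(\mE\|\Sigma_z\|)^{1/2}$, and likewise for $R_y$.

Let $z,z'$ be independent uniform points of a fixed cube. Form $z^j$ from $z$ by replacing coordinate $j$ with $z'_j$, and $z^{[j]}$ by replacing the first $j$ coordinates. The Efron--Stein covariance identity reads
\[
\Cov_z(R_x,R_y)=\frac12\sum_{j=1}^3\mE_{z,z'}\big[(R_x(z)-R_x(z^j))(R_y(z^{[j-1]})-R_y(z^{[j]}))\big].
\]
Up to $o(1)$ in $L^1$, both factors have the sign of $z_j-z_j'$. So the cube average of $R_A$ is at least the product of the cube averages of $R_x$ and $R_y$, up to $o(1)$.

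Let $\bar k(z)$ be the average of $k$ over $z+[0,\sigma]^3$. Its partial derivatives are differences of face averages divided by $\sigma$. By Step 2, they are the limits of the cube averages of $R_A,R_x,R_y$. Thus, almost surely, for all rational $\sigma$ and all admissible $z$,
\[
\partial_r\bar k\ge\partial_s\bar k\;\partial_t\bar k .
\]

\emph{Step 4: characteristics.} Follow the curve $\dot r=-1$, $\dot s=\rho_y$, $\dot t=\partial_s\bar k\in[0,1]$, started at $(\tau-\sigma,s,t)$. Along it, $\bar k$ changes at the rate
\[
-\partial_r\bar k+\rho_y\partial_s\bar k+\partial_s\bar k\,\partial_t\bar k\le\rho_y\dot t .
\]
Integrate for a time $d-\sigma$, let $\rho_x$ be the average of $\dot t$, and send $\sigma\to0$.
\end{proof}

Call a number $\beta$ \emph{attainable} at $(\tau,s,t)$ if $\mQ^\tau(\ell^\tau_{(\tau,s,t)}\le\beta c^2/2)\ge e^{-o(n)}$ along a subsequence. Suppose that it is, and fix $\rho_y$, $d$ as in Lemma \ref{lem:hj} and $\eta>0$. Apply the lemma to this event, and cover $[0,1]$ by finitely many short intervals. We obtain a deterministic $\rho_x$ such that, at $z=(\tau-d,s+\rho_yd,t+\rho_xd)$,
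\[
\mQ^\tau\big(\ell^\tau_z\le(\beta+\rho_x\rho_yd+\eta)c^2/2\big)\ge e^{-o(n)} .
\]

We now use exactness. Apply (\ref{eq:slep}) to $A_\tau-A_{\tau-d}$, conditionally on $\cF_z$. This gives
\[
\ell_z^\tau\le\ell_z^{\tau-d}+c\big(\Lambda(\tau-d)-\Lambda(\tau)\big)=\ell_z^{\tau-d}+o(n).
\]
So $\mQ^{\tau-d}\ge e^{-o(n)}\mQ^\tau$ on $\cF_z$. In the other direction, Markov's inequality gives $\mQ^\tau(\ell_z^{\tau-d}\ge\ell_z^\tau+\eta c^2/2)\le e^{-\eta c^2/2}$. Hence $\beta+\rho_x\rho_yd+2\eta$ is attainable at $z$.

Fix $\eps>0$ and start at $\tau=1-\eps$, $s=t=0$. Under $\mQ^\tau$, the variable $\ell^\tau_{(\tau,0,0)}$ has mean at most $H(\mQ^\tau)$, and its negative part has mean at most $1$. By Lemma \ref{lem:conc} and Markov's inequality, $Q_x(1)+Q_y(1)-\tau+\eps$ is attainable there. Repeat the preceding step with a fixed $\rho_y$ and with $d<\eps$ dividing $\tau$. The requirement on $s,t$ in Lemma \ref{lem:hj} holds at every stage, since $\rho_x,\rho_y\le1$. We conclude that, for some $\rho_x\in[0,1]$,
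\begin{equation}\label{eq:att}
Q_x(1)+Q_y(1)-\tau+\rho_x\rho_y\tau+2\eps\quad\text{is attainable at }(0,\rho_y\tau,\rho_x\tau).
\end{equation}

On the other hand, let $\ell^\nu$ be the log-density of $\nu_x\otimes\nu_y$ on $\cF_{(0,s,t)}$, with $s,t<1$. By (F3) and (\ref{eq:basic}), $2\ell^\nu/c^2$ concentrates at $Q_x(s)+Q_y(t)$ at exponential speed under $\nu_x\otimes\nu_y$. By (\ref{eq:dom}), it does so under $\mQ^0$. Also $\mQ^0(\ell^\nu\ge\ell^0_{(0,s,t)}+\eta n)\le e^{-\eta n}$. So no number below $Q_x(s)+Q_y(t)$ is attainable at $(0,s,t)$.

Compare this with (\ref{eq:att}) and let $\eps\to0$. For every $\rho_y=1-a$ there is $\rho_x=1-b$ with
\[
0\le\int_{\rho_y}^1q_x+\int_{\rho_x}^1q_y-1+\rho_x\rho_y=ab-M_x(a)-M_y(b).
\]
This is (\ref{eq:crit}), and the proof of Theorem \ref{thm:main} is complete. \qed

\section{LDPs for convex cones}
\label{sec:cones}

Let $\cK$ be a closed convex cone in dimension $O(n)$, with metric projection $\Pi$ and conic intrinsic volumes $v_j$. For standard Gaussian $h$, the law of $|\Pi h|^2$ is $\sum_jv_j\chi_j^2$ \cite{MT14}. The statistical dimension is $\delta(\cK)=\sum_jjv_j$, and we assume $\delta(\cK)\ge\kappa n$. Define
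\begin{equation}\label{eq:Psi}
\Psi_{\cK}(c_3)=\min_{\gamma>c_3/2}\Big(\gamma c_3+\frac1n\log\sum_jv_j\Big(1-\frac{c_3}{2\gamma}\Big)^{-j/2}\Big).
\end{equation}
For a full space, this is the corresponding expression in \cite{Sto26}.

\begin{lemma}\label{lem:cone}
For $\theta\in(0,1)$, let $\nu$ be the tilt by $e^{\theta|\Pi h_1|^2/2}$. Put $r^2=\mE_\nu|\Pi h_1|^2$ and $c=\theta r$. Then
\begin{equation}\label{eq:r}
\frac{\delta(\cK)}{1-\theta}\le r^2\le\frac{\delta(\cK)}{(1-\theta)^2},
\end{equation}
and $\theta\mapsto c$ is a continuous increasing bijection onto $(0,\infty)$. If $c/\sqrt n\to c_3\in(0,\infty)$, then $\phi(h)=|\Pi h|^2/(2r)+r/2$ is a smooth potential for $\cK\cap\mS^n$, and $c\,U_0(0)=n\Psi_{\cK}(c/\sqrt n)$. Writing $\theta$ also for its limit, the function $q$ is strictly increasing and
\begin{equation}\label{eq:qcone}
1-q(1-a)\le\frac{(1-\theta)a}{1-\theta a}\le a .
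\end{equation}
\end{lemma}

\begin{proof}
The tilt multiplies $v_j$ by $(1-\theta)^{-j/2}$, which is increasing in $j$, and rescales each $\chi_j^2$ by $1/(1-\theta)$. This gives the lower bound in (\ref{eq:r}). The Jacobian $J=\nabla\Pi$ is symmetric with $0\preceq J\preceq I$. So the law of $h_1$ is $(1-\theta)$-strongly log-concave, also conditionally on $h_s$. The Poincar\'e inequality gives $\partial_\theta r^2=\frac12\Var_\nu|\Pi h_1|^2\le2r^2/(1-\theta)$, and hence the upper bound. In particular, $\theta$ stays away from $0$ and $1$ when $c/\sqrt n\to c_3$.

We have $\psi_x\le|\Pi h|\le\phi$, with equality in the first inequality when $\Pi h\ne0$. Since $|\Pi h_1|=r+O(1)$ in $L^2(\nu)$, condition 1 of Definition \ref{def:pot} holds. Next,
\[
\nabla^2U_s=r^{-1}\mE[J|h_s]+cr^{-2}\Cov(\Pi h_1|h_s)\preceq\frac{I}{r(1-\theta)} .
\]
Homogeneity gives $|\nabla U_s(0)|\le C$, so $\phi$ is smooth. With $r=2\gamma\sqrt n$, the equation defining $r$ is the stationarity condition of the convex problem (\ref{eq:Psi}).

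Integration by parts gives $\mE_\nu\tr J=\mE_\nu(\Pi h_1)^T(h_1-\theta\Pi h_1)=(1-\theta)r^2$. Therefore $q_n'\ge(\mE\tr\nabla^2U_s)^2/(Cn)\ge\kappa$. Finally, the Brascamp--Lieb inequality \cite{BL76}, applied given $h_{1-a}$, yields
\[
\mE\tr\Cov(\Pi h_1|h_{1-a})\le\mE\tr\big[J^2(I/a-\theta J)^{-1}\big]\le\frac a{1-\theta a}\,\mE\tr J .
\]
Dividing by $r^2$ gives (\ref{eq:qcone}).
\end{proof}

Below, $\cK_x\subseteq\mR^n$ and $\cK_y\subseteq\mR^m$ are closed convex cones with $\delta(\cK_x)/n\to\delta_x>0$ and $\delta(\cK_y)/n\to\delta_y>0$.

\subsection{Maximal conic singular value LDP}

\begin{theorem}\label{thm:max}
Let $\xi$ be as in (\ref{eq:xi}), with $\cX=\cK_x\cap\mS^n$, $\cY=\cK_y\cap\mS^m$ and $f_x=f_y=0$. For every $u>\sqrt{\delta_x}+\sqrt{\delta_y}$,
\[
\frac1n\log\mP(\xi\ge u\sqrt n)=\inf_{c_3>0}\Big(-\frac{c_3^2}2+\Psi_{\cK_x}(c_3)+\Psi_{\cK_y}(c_3)-c_3u\Big)+o(1).
\]
\end{theorem}

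\begin{proof}
The upper bound follows from (\ref{eq:rdt}). For the lower bound, fix $u'>u$. By (\ref{eq:r}), the continuous function $c\mapsto r_x+r_y-c$ starts at $\sqrt{\delta(\cK_x)}+\sqrt{\delta(\cK_y)}$, and it is always at least $c$. So it equals $u'\sqrt n$ at some $c$ with $\kappa\le c/\sqrt n\le u'$. Pass to a subsequence along which all limits exist.

By (\ref{eq:qcone}), $M_x(a)\le a^2/2\le M_y^*(a)$. So (\ref{eq:ldp}) holds at the level $u'$, with
\[
-\zeta=-c_3^2/2+\Psi_{\cK_x}(c_3)+\Psi_{\cK_y}(c_3)-c_3u'+o(1).
\]
This is the required lower bound up to $u'(u'-u)$. Let $u'\downarrow u$.
\end{proof}

\subsection{Minimal conic singular value LDP}

The lower edge is a min--max problem, which Theorem \ref{thm:main} does not cover. For cones we can instead build the rare matrix directly from the decoupled problems. As in \cite{Sto26}, put
\[
\gamma_1=\frac{-c_3+\sqrt{c_3^2+4\alpha}}4,\qquad
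\Psi_-(c_3)=-\gamma_1c_3-\frac\alpha2\log\Big(1+\frac{c_3}{2\gamma_1}\Big)=\lim_{n\to\infty}\frac1n\log\mE e^{-c|g_1|}.
\]

\begin{theorem}\label{thm:min}
Let $\xi^-=\min_{x\in\cK_x\cap\mS^n}|Ax|$. For every $0<u<\sqrt\alpha-\sqrt{\delta_x}$,
\[
\frac1n\log\mP(\xi^-\le u\sqrt n)=\inf_{c_3>0}\Big(-\frac{c_3^2}2+\Psi_{\cK_x}(c_3)+\Psi_-(c_3)+c_3u\Big)+o(1).
\]
\end{theorem}

\begin{proof}
Gordon's inequality \cite{Gor85} gives $\mE e^{-c\xi^-}\le e^{-c^2/2}\,\mE e^{c|\Pi h_1|}\,\mE e^{-c|g_1|}$. This proves the upper bound, as in \cite{Sto26}.

\emph{Step 1: the decoupled measures.} Fix $u'\in(0,u)$. Let $\theta,r_x,\nu_x$ be as in Lemma \ref{lem:cone}. Define $r_y>0$ by $r_y^2+cr_y=m$. Put $\theta'=c/r_y$, and let $\nu_y$ be the tilt by $e^{-\theta'|g_1|^2/2}$, so that $\mE_{\nu_y}|g_1|^2=r_y^2$. The function $c\mapsto r_y-r_x+c$ starts at $\sqrt m-\sqrt{\delta(\cK_x)}$ and is at most $m/c$. Choose $c\asymp\sqrt n$ with
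\[
r_y-r_x+c=u'\sqrt n ,
\]
and pass to a convergent subsequence. For $\nu=\nu_x\otimes\nu_y$, (F1) gives
\begin{equation}\label{eq:Hmin}
-\frac{H(\nu)}n+\frac{c_3^2}2=-\frac{c_3^2}2+\Psi_{\cK_x}(c_3)+\Psi_-(c_3)+c_3u'+o(1).
\end{equation}

Put $X_s=\mE_\nu[\Pi h_1|h_s]/r_x$ and $Y_t=\mE_\nu[g_1|g_t]/r_y$. The drifts of $h$ and $g$ are $cX_s$ and $-cY_t$. Let $q_y(t)=\lim\mE|Y_t|^2$. By (\ref{eq:qcone}) and a Gaussian computation,
\[
\frac{q_x(s)}{1-q_x(s)}\ge\frac1{1-\theta}\,\frac s{1-s},\qquad
\frac{q_y(t)}{1-q_y(t)}=\frac1{1+\theta'}\,\frac t{1-t}.
\]
The condition $u'>0$ is equivalent to $(1-\theta)(1+\theta')<1$. Hence $q_y(q_x(s))>s$ on $(0,1)$. Fix a small $s_0>0$ and set
\[
t_0=0,\qquad t_k=q_x(s_{k-1}),\qquad s_k=q_y(t_k).
\]
Both sequences increase strictly to $1$. Put $a_k=\sqrt{t_k-t_{k-1}}$ and $b_k=\sqrt{s_k-s_{k-1}}$, and fix a large integer $K$.

\emph{Step 2: the matrix.} For $1\le k\le K$, let $w_k=(g_{t_k}-g_{t_{k-1}})/a_k$ and $z_k=(h_{s_k}-h_{s_{k-1}})/b_k$. Let $e_1,\dots,e_K$ be the Gram--Schmidt basis of $X_{s_0},\dots,X_{s_{K-1}}$, and $e'_1,\dots,e'_K$ that of $Y_{t_1},\dots,Y_{t_K}$. Degenerate steps are completed by any fixed rule. Let $P_k,P'_k$ project onto the orthogonal complements of the first $k$ vectors. Define $A$ by
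\[
P'_{k-1}Ae_k=P'_{k-1}w_k,\qquad P_kA^Te'_k=-P_kz_k,\qquad 1\le k\le K,
\]
and fill the block $P'_KAP_K$ with independent Gaussians. Let $\omega\in\mR^{K^2}$ collect the unused coordinates $e_j'^Tw_k$ for $j<k$, and $e_j^Tz_k$ for $j\le k$.

The variables are determined in the order $e_1,w_1,e'_1,z_1,e_2,\dots$. Under $\mP$, each $w_k$ and $z_k$ is standard Gaussian given its predecessors. By successive Gaussian conditioning, $A$ and $\omega$ are independent and standard Gaussian under $\mP$. Consequently, the law $\mu$ of $A$ under $\nu$ satisfies
\begin{equation}\label{eq:refund}
H(\mu)\le H(\nu)-\tfrac12|\mE_\nu\omega|^2 .
\end{equation}

\emph{Step 3: evaluation.} By (F3), all the inner products below concentrate under $\nu$. The martingale property gives $X_s^TX_{s'}\to q_x(\min(s,s'))$. So $a_ke_k=X_{s_{k-1}}-X_{s_{k-2}}+o(1)$, with $X_{s_{-1}}=0$. Likewise $\tilde b_ke'_k=Y_{t_k}-Y_{t_{k-1}}+o(1)$, where $\tilde b_1=\sqrt{s_1}\in[b_1,b_1+\sqrt{s_0}]$ and $\tilde b_k=b_k$ for $k\ge2$. The drifts and the bridge property give, up to $o(\sqrt n)$,
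\[
e_j^Tz_k=ca_jb_k\ \ (j\le k),\qquad
e_j'^Tw_k=-c\tilde b_ja_k\ \ (j<k),\qquad
z_j^TX_s=b_jr_x\ \ (s\ge s_j).
\]
In particular, $|\mE_\nu\omega|^2\ge c^2t_K(s_K-s_0)-o(n)$.

Let $\hat x=\sum_ka_ke_k=X_{s_{K-1}}+o(1)$. By construction, $Ae_k=w_k-\sum_{j<k}(e_j'^Tw_k+z_j^Te_k)e'_j$. Summing over $k$,
\begin{align*}
A\hat x&=g_{t_K}-\sum_{j<K}\big(b_j(r_x-ct_j)-c\tilde b_j(t_K-t_j)\big)e'_j+o(\sqrt n)\\
&=g_{t_K}-(r_x-ct_K)Y_{t_{K-1}}+O(\sqrt{s_0n}).
\end{align*}
For large $K$ and small $s_0$, the vector $A\hat x/\sqrt n$ is therefore close to $(r_y-r_x+c)g_1/(r_y\sqrt n)$, whose norm tends to $u'$. Also, $\hat x$ is close to $\Pi h_1/|\Pi h_1|\in\cK_x\cap\mS^n$. With probability tending to one, $d\nu/d\mP\le e^{Cn}$, and hence $\|A\|\le C\sqrt n$. Thus $\mu(\xi^-\le u\sqrt n)\to1$.

Combine (\ref{eq:ent}), (\ref{eq:refund}) and (\ref{eq:Hmin}). Then let $K\to\infty$, $s_0\to0$ and $u'\uparrow u$.
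\end{proof}

\subsection[]{Agreement with results from \cite{Sto26,MV09,KP10}}

For full spaces, the exponents in Theorems \ref{thm:max} and \ref{thm:min} are the Wishart expressions of \cite{Sto26}. Their agreement with the Coulomb gas formulas of \cite{MV09,KP10}, checked there numerically, therefore holds identically. In this case the first inequality in (\ref{eq:qcone}) is an equality, and
\[
M(1)=\frac{1-\theta}{\theta^2}\Big(\log\frac1{1-\theta}-\theta\Big).
\]
Table \ref{tab:one} compares the exponent (\ref{eq:uzeta}) with the Coulomb gas values reported in \cite{Sto26}.

\begin{table}[h]
\caption{Wishart upper edge, $\alpha=4$: the exponent (\ref{eq:uzeta}) and the Coulomb gas exponent}\vspace{.1in}
\centering
\def\arraystretch{1.2}
\begin{tabular}{||c||c|c|c||}\hline\hline
$u$ & $4$ & $5$ & $6$\\ \hline\hline
$c_3$ & $2.5617$ & $3.9192$ & $5.1235$\\ \hline
$M_x(1)$ & $0.1908$ & $0.1243$ & $0.0905$\\ \hline
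$M_y(1)$ & $0.3082$ & $0.2371$ & $0.1908$\\ \hline\hline
$\zeta$ & $\mathbf{1.6440}$ & $\mathbf{4.9045}$ & $\mathbf{9.4336}$\\ \hline
Coulomb gas & $\mathbf{1.6440}$ & $\mathbf{4.9045}$ & $\mathbf{9.4336}$\\ \hline\hline
\end{tabular}
\label{tab:one}
\end{table}

\section{LDPs for nonconvex sets}
\label{sec:nonconvex}

Coordinatewise constraints lead to potentials $\phi(h)=n^{-1/2}\sum_j\varphi(h_j)$. Then $\nu$ is a product of scalar tilts by $e^{c_3\varphi}$, and $\mE_\nu\varphi'(h_1)^2=1$. The test becomes one-dimensional, with
\begin{equation}\label{eq:scal}
1-q(s)=\mE_\nu\Var(\varphi'(h_1)|h_s).
\end{equation}
On the $y$-side, $n$ and $c_3$ are replaced by $m$ and $c_3/\sqrt\alpha$. We take $f_x=f_y=0$ and, for $\beta\in(0,1)$ and $\varrho>1$, consider
\[
\cX_{\rm bin}=\{\pm n^{-1/2}\}^n,\quad
\cX_{\rm sp}=\{x\in\mS^n:\|x\|_0\le\beta n\},\quad
\cX_{\rm del}=\{x\in\mS^n:\|x\|_\infty\le\varrho/\sqrt n\}.
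\]

\begin{theorem}\label{thm:ex}
(a) Let $\cX$ be binary or sparse, and let $\cY$ be binary, sparse or the whole sphere. Then (\ref{eq:rdt}) is not exact for any $c_3>0$.

(b) Let $\cX=\cX_{\rm del}$ and $\cY=\mS^m$. Then (\ref{eq:rdt}) is exact for all large $c_3$, and it is not exact for any sufficiently small $c_3>0$.
\end{theorem}

\begin{proof}
(a) For binary vectors, take $\varphi(h)=|h|$. For sparse vectors, take
\[
\varphi(h)=\big(h^2/(4\gamma)-\lambda\big)_++\gamma+\beta\lambda ,
\]
where $\gamma>c_3/2$ and $\lambda\ge0$ minimize $\mE e^{c_3\varphi}$. The objective blows up as $\gamma\downarrow c_3/2$ and at infinity, and it decreases in $\lambda$ at $\lambda=0$. So the minimum is interior. There $\mE_\nu\varphi'^2=1$ and $\nu(\varphi'\ne0)=\beta$, and condition 1 of Definition \ref{def:pot} follows from the law of large numbers.

In the sparse case, the conditional law of $h_1$ given $h_s$ is a bounded perturbation of a Gaussian. In the binary case, the drift is bounded. In both cases the conditional variance is bounded and the conditional mean grows at most linearly. This gives conditions 2 and 3.

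Both functions $\varphi'$ have a jump. With probability at least $\kappa\sqrt a$, the point $h_{1-a}$ lies within $\sqrt a$ of the jump, and then the variance in (\ref{eq:scal}) is at least $\kappa$. So $M_x(a)\ge\kappa a^{3/2}$. For all three choices of $\cY$ we have $M_y(b)\ge\kappa b^2$, and so $M_y^*(a)\le Ca^2$. Thus (\ref{eq:crit}) fails for small $a$.

(b) Take $\varphi(h)=\max_{|x|\le\varrho}(hx-\gamma x^2)+\gamma$. As $\gamma$ runs from $0$ to $\infty$, the quantity $\mE_\nu\varphi'^2$ runs continuously from $\varrho^2$ to $0$. Choose $\gamma$ so that it equals $1$. Then $\nabla\phi(h_1)$ is within $o(1)$ of $\cX_{\rm del}$, which gives condition 1. Since $\varphi'$ and $\varphi''$ are bounded, the potential is smooth.

Suppose that $c_3\to\infty$ with $2\gamma<c_3/2$. The density of $|h_1|$ is then increasing on $[0,c_3\varrho]$, and it is proportional to the $N(c_3\varrho,1)$ density on $[c_3\varrho/2,\infty)$. This forces $\mE_\nu\varphi'^2\to\varrho^2$, a contradiction. Hence $\varphi''\le1/(2\gamma)\le1/2$ for large $c_3$. Predicting $\varphi'(h_1)$ by $\varphi'(h_s/s)$ and using the bridge property gives
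\[
1-q_x(1-a)\le\min\Big(1,\frac a{4(1-a)}\Big).
\]
The right side is at most $a/2$ on $[0,\frac12]$, at most $a$ on $[\frac12,\frac34]$, and at most $1$ beyond. Integrating, we get $M_x(a)\le a^2/2\le M_y^*(a)$.

As $c_3\to0$, the measure $\nu$ becomes Gaussian, $\gamma$ stays in a compact subset of $(0,\infty)$, and $q_y'(1)\to1$. The function $\varphi'$ is odd and nonlinear, so the Gaussian Poincar\'e inequality is strict for it. Hence $q_x'(1)=\mE_\nu\varphi''^2$ stays above $1+\kappa$, and (\ref{eq:crit}) fails near $a=0$.
\end{proof}

Part (a) covers the positive Hopfield model, the asymmetric Little model and the upper restricted isometry constant. Since $\mE\xi\le\cE_c\xi$, no choice of $c_3>0$ in the corresponding bounds of \cite{StoHop,StoLit,StoRIC} gives the limiting value of $\mE\xi/\sqrt n$.

\section{Conclusion}
\label{sec:conc}

For the constrained upper edge with smooth decoupled problems, exactness of partially lifted RDT is decided by the single inequality $M_x\le M_y^*$. The Wishart agreement found in \cite{Sto26} is one instance of it. That agreement extends, at both edges, to all convex cones of proportional statistical dimension. It fails for binary and sparse vectors, and for other sets it can depend on the size of the deviation.

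We have not treated decoupled problems at a first-order transition, the endpoint $c_3=0$, or the symmetric Wigner form. The main remaining question is a necessary and sufficient criterion for min--max problems over general sets.

\end{document}
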